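# A Short Proof of Convergence for a Composite Shrinking Projection Algorithm, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Ceng, Liao, Pang, Wen and Kong for a system of generalized equilibria with equilibrium, variational inequality and fixed point constraints in a real Hilbert space. The iterates form a Cauchy sequence, and one equality of distances at the limit leads to all the constraints. The theorem needs two conditions that the original proof uses but the original statement omits. One is a fixed point identity for the resolvent, automatic for the usual resolvent. The other is a bound on the parameters, automatic for all large indices. Counterexamples show that neither can be dropped. No other hypothesis is added, and several are removed. Under the first condition, the same key lemma also gives the companion weak convergence theorem.

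## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto it, and $\operatorname{Fix}$ denotes a fixed point set. For $B:C\to H$, the set $\mathrm{VI}(C,B)$ consists of the $x\in C$ that solve the variational inequality
$$\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $A:H\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{2}$$
Its solution set is $\mathrm{GMEP}(\Theta,\varphi,A)$. The usual conditions on a bifunction are that, for all $x,y,z\in C$:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

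For a differentiable function $K:H\to\mathbb R$ and $r>0$, the resolvent $J_r$, written $S_r^{(\Theta,\varphi)}$ in [1], sends $x\in H$ to the solution $u\in C$ of
$$\Theta(u,z)+\varphi(z)-\varphi(u)+\tfrac1r\langle K'(u)-K'(x),z-u\rangle\ge0,\qquad\forall z\in C.\tag{3}$$
When $K=\frac12\|\cdot\|^2$ and $\varphi=0$, it is written $T_r^\Theta$. Ceng and Yao [3] reduced a system of two generalized equilibrium problems to the fixed point problem for
$$G=T^{\Theta_1}_{\nu_1}(I-\nu_1A_1)\,T^{\Theta_2}_{\nu_2}(I-\nu_2A_2).\tag{4}$$
As in [1], $\mathrm{SGEP}(G)$ means $\operatorname{Fix}(G)$.

A sequence of nonexpansive mappings $T_j:H\to H$ is handled through the $W$-mappings (see [4]):
$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I\quad(1\le j\le n),\qquad W_n=U_{n,1}.\tag{5}$$

**Definition 1** (Sahu, Xu and Yao [5]). Let $0\le k<1$. A mapping $S:C\to C$ is *asymptotically $k$-strict pseudocontractive in the intermediate sense* if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that, for all $x,y\in C$ and $n\ge1$,
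$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(x-S^nx)-(y-S^ny)\|^2+c_n.\tag{6}$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [6]. Cai and Bu [7] applied it to (1), (2) and a mapping of type (6) together. Ceng, Liao, Pang, Wen and Kong [1, Theorem 23] added $G$, $W_n$ and a strongly positive operator. Their proof shows that the residual of each component tends to zero and then examines weak cluster points, one constraint at a time.

It is known that norm convergence of a shrinking projection method can be proved before its limit is identified. See Kimura and Takahashi [8] and, closest to our argument, Bauschke, Chen and Wang [9], whose Cauchy argument is our Step 2. The abstract theorem of [9] assumes the closedness property that places the limit in the target set. For the scheme of [1], verifying that property is most of the work. Uba [10] recently used the Cauchy argument for a related scheme, followed by separate residual estimates and membership proofs.

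We replace these verifications by one test at one point. If the composite mappings bring the limit no closer, asymptotically, to a known solution, then every component fixes the limit (Lemma 5). The underlying principle for compositions goes back to Bruck and Reich [11]. Our induction on the levels of $W_n$ is akin to those in [4] and [12, Lemma 14]. The contribution here is the resulting short proof and the correction of the statement. As printed, [1, Theorem 23] is false (Example 11). We prove it under conditions (C1) and (C2) below, both of which its original proof relies on.

## 2. Preliminaries

A mapping $B$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y$. For $\eta=1$ it is called *firmly nonexpansive*. We use the identity
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{7}$$
We also use three textbook facts: $P_C$ is firmly nonexpansive, $\operatorname{Fix}(P_C(I-sB))=\mathrm{VI}(C,B)$ for $s>0$, and
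$$\|q-P_Cx\|^2\le\|q-x\|^2-\|P_Cx-x\|^2,\qquad q\in C.\tag{8}$$
The only other result quoted in the proof of Theorem 6 is the one that gives (4) its meaning: under (H1)–(H4), $T_r^\Theta$ is a single-valued firmly nonexpansive mapping of $H$ into $C$ [13, Lemma 2.12].

The following assumptions, all made in [1], remain in force.

- **(A1)** $\Theta,\Theta_1,\Theta_2$ satisfy (H1)–(H4), and $\varphi$ is convex and lower semicontinuous. The mappings $A,A_1,A_2:H\to H$ and $B_1,\dots,B_N:C\to H$ are inverse strongly monotone with constants $\zeta,\zeta_1,\zeta_2$ and $\eta_1,\dots,\eta_N$.
- **(A2)** $K$ is strongly convex with constant $\sigma>0$, so that $\langle K'(x)-K'(y),x-y\rangle\ge\sigma\|x-y\|^2$. Each $J_r$ is a firmly nonexpansive mapping of $H$ into $C$.
- **(A3)** The $T_j$ are nonexpansive and $0<\lambda_j\le b<1$. The mapping $S$ is continuous and satisfies Definition 1. The operator $V$ is bounded and linear, with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma\in(1,2]$.
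- **(A4)** The step sizes satisfy $\nu_j\in(0,2\zeta_j)$, $\lambda_{i,n}\in[a_i,b_i]\subset(0,2\eta_i)$, $r_n\in(0,2\zeta]$ and $0<\liminf r_n\le\limsup r_n<2\zeta$.
- **(A5)** The numbers $\alpha_n,\beta_n,\sigma_n,\delta_n\in[0,1]$ satisfy $\alpha_n\ge\alpha>0$, $\limsup\beta_n<1$, $\sigma_n\to0$ and $k\le\delta_n\le d<1$.
- **(A6)** The set $\Omega=F\cap\operatorname{Fix}(S)$ is nonempty, where
$$F=\mathrm{GMEP}(\Theta,\varphi,A)\cap\bigcap_{i=1}^N\mathrm{VI}(C,B_i)\cap\mathrm{SGEP}(G)\cap\bigcap_{j=1}^\infty\operatorname{Fix}(T_j).$$

The two conditions missing from the statement in [1] are these.

- **(C1)** $\operatorname{Fix}(J_r(I-rA))=\mathrm{GMEP}(\Theta,\varphi,A)$ for $0<r\le2\zeta$.
- **(C2)** $\|(1-\beta_n)I-\sigma_nV\|\le1-\beta_n-\sigma_n(1+\bar\gamma)/2$ for all $n$.

Comparing (2) with (3) shows that (C1) holds whenever $K'(x-rAx)=K'(x)-rAx$ on $C$. This identity is used without justification in [1, (132)]. It is true if $K=\frac12\|\cdot\|^2$ or $A=0$. Condition (C2) is weaker than inequality [1, (53)], which is used there for every $n$.

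**Definition 2** (see, e.g., [14]). A nonexpansive mapping $Q$ is *strictly nonexpansive* if $\|Qx-Qy\|=\|x-y\|$ implies $Qx-Qy=x-y$.

**Lemma 3.**

*(a) Firmly nonexpansive mappings are strictly nonexpansive. If $B$ is $\eta$-inverse strongly monotone, then $I-sB$ is nonexpansive for $0<s\le2\eta$, and strictly so for $s<2\eta$.*

*(b) A composition $Q_m\cdots Q_1$ of strictly nonexpansive mappings is strictly nonexpansive. If each $Q_i$ fixes $p$ and $\|Q_m\cdots Q_1w-p\|=\|w-p\|$, then each $Q_i$ fixes $w$.*

*Proof.* (a) For firmly nonexpansive $Q$, expanding the squares gives
$$\|Qx-Qy\|^2\le\|x-y\|^2-\|(x-y)-(Qx-Qy)\|^2,$$
$$\|(I-sB)x-(I-sB)y\|^2\le\|x-y\|^2-s(2\eta-s)\|Bx-By\|^2.$$
(b) If the composition preserves the distance between two points, so does every stage, and hence every stage preserves their difference. For the points $w$ and $p$, this says that $Q_i\cdots Q_1w=w$ for every $i$. ∎

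**Lemma 4.** *For each $x\in H$, the mapping $r\mapsto J_rx$ is continuous on $(0,\infty)$.*

*Proof.* Let $u=J_rx$ and $v=J_sx$. Test the inequality (3) for each point at the other, add, and use (H2). This gives
$$\sigma\|u-v\|^2\le\langle K'(u)-K'(v),u-v\rangle\le(1-s/r)\langle K'(u)-K'(x),u-v\rangle.$$
Hence $v\to u$ as $s\to r$. ∎

For $t=(r,s_1,\dots,s_N)$, define
$$R(t)=G\circ P_C(I-s_NB_N)\circ\cdots\circ P_C(I-s_1B_1)\circ J_r(I-rA).\tag{9}$$
Put $t_n=(r_n,\lambda_{1,n},\dots,\lambda_{N,n})$, $R_n=R(t_n)$ and $\Phi_n=W_nR_n$. Under (C1), the fixed point sets of the $N+2$ factors in (9) are $\mathrm{SGEP}(G)$, the $\mathrm{VI}(C,B_i)$ and $\mathrm{GMEP}(\Theta,\varphi,A)$, whatever the admissible step sizes. In particular, the nonexpansive mappings $R_n$ and $\Phi_n$ fix every point of $F$.

**Lemma 5.** *Assume (C1), and let $p\in F$ and $w\in H$. If $\|\Phi_nw-p\|\to\|w-p\|$ along a subsequence, then $w\in F$.*

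*Proof.* Take all limits along a further subsequence on which $t_n\to t$. By (A4) and Lemma 3, the factors of $R(t)$ are strictly nonexpansive. Each factor in (9) is nonexpansive in its argument and continuous in its step size (Lemma 4), so $R_nw\to R(t)w$. Since
$$\|\Phi_nw-p\|\le\|R_nw-p\|\le\|w-p\|,$$
we get $\|R(t)w-p\|=\|w-p\|$. By Lemma 3(b), $w$ lies in the fixed point sets of all $N+2$ factors. Thus $R_nw=w$ and $\Phi_nw=W_nw$.

Now put $g_{n,j}=\|w-p\|^2-\|U_{n,j}w-p\|^2\ge0$, so that $g_{n,1}\to0$. By (5) and (7),
$$g_{n,j}\ge\lambda_jg_{n,j+1}+\lambda_j(1-\lambda_j)\|T_jU_{n,j+1}w-w\|^2,\qquad j\le n.$$
Induction on $j$ gives $g_{n,j}\to0$ and $T_jU_{n,j+1}w\to w$ for every $j$. Then (5) gives $U_{n,j}w\to w$ for every $j$. Therefore $T_jw=\lim T_jU_{n,j+1}w=w$. ∎

## 3. Strong Convergence Theorem

The scheme below is that of [1, Theorem 23]. As there, writing $S^nz_n$ presupposes that $z_n\in C$. Remark 8 shows how to avoid this.

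**Theorem 6.** *Assume (A1)–(A6), (C1) and (C2), and let $\Omega$ be bounded. Let $x_0\in H$, $C_1=C$, $x_1=P_{C_1}x_0$, and for $n\ge1$ let*
$$\begin{aligned}
u_n&=J_{r_n}(I-r_nA)x_n,\\
v_n&=P_C(I-\lambda_{N,n}B_N)\cdots P_C(I-\lambda_{1,n}B_1)u_n,\\
z_n&=\beta_nx_n+\sigma_nGv_n+[(1-\beta_n)I-\sigma_nV]W_nGv_n,\\
k_n&=\delta_nz_n+(1-\delta_n)S^nz_n,\\
y_n&=(1-\alpha_n)x_n+\alpha_nk_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}&=P_{C_{n+1}}x_0,
\end{aligned}\tag{10}$$
*where*
$$\theta_n=(\sigma_n+\gamma_n)(1+\gamma_n)\Delta_n+c_n,\qquad\Delta_n=\sup_{p\in\Omega}\Big(\|x_n-p\|^2+\frac{\|(I-V)p\|^2}{\bar\gamma-1}\Big).$$
*Then $x_n\to P_\Omega x_0$ in norm.*

*Proof.* Since $Gv_n=R_nx_n$, we have
$$z_n=\beta_nx_n+(1-\beta_n)\Phi_nx_n+\sigma_n(R_nx_n-V\Phi_nx_n).\tag{11}$$
For $p\in\Omega$, (6) and (7) give
$$\|k_n-p\|^2\le(1+\gamma_n)\|z_n-p\|^2+c_n-(1-\delta_n)(\delta_n-k)\|z_n-S^nz_n\|^2,\tag{12}$$
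where the subtracted term is nonnegative.

*Step 1. Every $C_n$ is closed and convex and contains $\Omega$.*

The inequality defining $C_{n+1}$ is affine in $z$, so it suffices to check that each $p\in\Omega$ satisfies it. Write
$$z_n-p=\beta_n(x_n-p)+\sigma_n(R_nx_n-p)+[(1-\beta_n)I-\sigma_nV](\Phi_nx_n-p)+\sigma_n(I-V)p.$$
With $\tau=\sigma_n(\bar\gamma-1)/2$, condition (C2) gives
$$\|z_n-p\|\le(1-\tau)\|x_n-p\|+\sigma_n\|(I-V)p\|.$$
Also $2\tau\le\sigma_n\le1-\tau$, by $\bar\gamma\le2$ and (C2). Hence $(1-\tau)^2\le(1-2\tau)(1+\sigma_n)$. The Cauchy–Schwarz inequality with weights $1-2\tau$ and $2\tau$ now yields
$$\|z_n-p\|^2\le(1+\sigma_n)\|x_n-p\|^2+\sigma_n\frac{\|(I-V)p\|^2}{\bar\gamma-1}\le\|x_n-p\|^2+\sigma_n\Delta_n.$$
By (12), $\|k_n-p\|^2\le\|x_n-p\|^2+\theta_n$. By convexity, the same bound holds for $\|y_n-p\|^2$.

*Step 2. The sequences $x_n$ and $k_n$ converge to one point $w\in C$.*

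By (8),
$$\|q-x_n\|^2\le\|q-x_0\|^2-\|x_n-x_0\|^2,\qquad q\in C_n.\tag{13}$$
Taking $q\in\Omega$ shows that $\|x_n-x_0\|$ is bounded. Taking $q=x_m$ with $m\ge n$ shows that it is nondecreasing, and then that $\{x_n\}$ is Cauchy. Let $w\in C$ be the limit. As $\Omega$ is bounded, $\theta_n\to0$. Since $x_{n+1}\in C_{n+1}$,
$$\|y_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\theta_n\to0.$$
Thus $y_n\to w$ and $k_n=x_n+(y_n-x_n)/\alpha_n\to w$.

*Step 3. The point $w$ lies in $F$.*

Fix $p\in\Omega$. The mappings $R_n$ and $\Phi_n$ are nonexpansive and fix $p$, so (11) becomes
$$z_n=\beta_nw+(1-\beta_n)\Phi_nw+o(1).\tag{14}$$
Together with (12) and $k_n\to w$, this gives
$$\|w-p\|\le\|z_n-p\|+o(1)\le\beta_n\|w-p\|+(1-\beta_n)\|\Phi_nw-p\|+o(1).$$
Since $\limsup\beta_n<1$ and $\|\Phi_nw-p\|\le\|w-p\|$, it follows that $\|\Phi_nw-p\|\to\|w-p\|$. Lemma 5 gives $w\in F$.

*Step 4. We have $Sw=w$ and $w=P_\Omega x_0$.*

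Now $\Phi_nw=w$, so $z_n\to w$ by (14). Hence $S^nz_n=z_n+(k_n-z_n)/(1-\delta_n)\to w$. Taking square roots in (6) and using the triangle inequality gives
$$(1-\sqrt k)\|S^nx-S^ny\|\le(\sqrt{1+\gamma_n}+\sqrt k)\|x-y\|+\sqrt{c_n}.\tag{15}$$
With $x=z_n$ and $y=w$, this shows that $S^nw\to w$. By continuity, $Sw=\lim S^{n+1}w=w$, so $w\in\Omega$.

Finally, letting $n\to\infty$ in (13) gives $\|q-w\|^2\le\|q-x_0\|^2-\|w-x_0\|^2$ for all $q\in\Omega$. Thus $w$ is the unique point of $\Omega$ nearest to $x_0$. ∎

**Corollary 7.** *In Theorem 6, condition (C1) may be omitted if $K=\frac12\|\cdot\|^2$ or $A=0$. Condition (C2) may be omitted if $V$ is self-adjoint and $\beta_n+\sigma_n\|V\|\le1$ for all $n$.*

*Proof.* The first assertion was noted in Section 2. In the second case, $(1-\beta_n)I-\sigma_nV$ is self-adjoint and lies between $0$ and $(1-\beta_n-\sigma_n\bar\gamma)I$, which implies (C2). ∎

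**Remark 8.** The proof compares with that of [1, Theorem 23] as follows.

(i) It uses no weak convergence, demiclosedness principle, maximal monotone extension or limit of the $W_n$. The componentwise estimates and cluster point arguments [1, (82)–(139)] are replaced by Lemmas 3–5 and Steps 3 and 4.

(ii) It does not need the hypotheses of [1] that $S$ is uniformly continuous and $\liminf\beta_n>0$.

(iii) In [1], $K'$ is also Lipschitz, $x\mapsto\langle y-x,K'(x)\rangle$ is weakly upper semicontinuous, and (3) is coercive. The last condition means that, for some $z$, the left side of (3) is negative for all $u$ outside a bounded set. None of these is needed once $J_r$ is a firmly nonexpansive mapping, as [1] also assumes.

(iv) If $z_n$ can leave $C$, one may use $P_Cz_n$ in place of $z_n$ when forming $k_n$. The proof is unchanged, because $\|P_Cz_n-p\|\le\|z_n-p\|$ for every $p\in C$.

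**Remark 9.** Condition (C2) restricts only finitely many indices, even if $V$ is not self-adjoint. Indeed, $\sigma_n\|V\|^2\le(1-\beta_n)(\bar\gamma-1)$ for large $n$, and then
$$\|(1-\beta_n)I-\sigma_nV\|^2\le(1-\beta_n)^2-2(1-\beta_n)\sigma_n\bar\gamma+\sigma_n^2\|V\|^2\le\Big(1-\beta_n-\sigma_n\frac{1+\bar\gamma}2\Big)^2.$$
The last bracket is positive for large $n$. In [1], the remaining indices are treated as causing no loss of generality. They do matter, because a point removed from some $C_n$ never returns. This is their only effect: Steps 2–4 do not use (C2), so without it the conclusion holds exactly when $P_\Omega x_0$ survives these finitely many cuts.

## 4. Weak Convergence Theorem

Lemma 5 also gives [1, Theorem 28], with (C1) added. The argument for uniqueness of the weak limit is Opial's [15], and the treatment of $S$ follows the ideas of [5].

**Theorem 10.** *Assume (A1)–(A6) and (C1). Suppose that $S$ is uniformly continuous, $\liminf\beta_n>0$, $\delta_n\ge k+\epsilon$ for some $\epsilon>0$, and $\mu_n=\sigma_n+\gamma_n+c_n$ is summable. Let $x_1\in H$ and $x_{n+1}=y_n$, with $y_n$ and $z_n\in C$ as in (10). Then $x_n$ converges weakly to a point $w\in\Omega$, and $P_\Omega x_n\to w$ in norm.*

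*Proof.* We first check that $\Omega$ is closed and convex. This is clear for $F$, an intersection of fixed point sets of nonexpansive mappings, and $\operatorname{Fix}(S)$ is closed. If $x$ lies on the segment between $p,q\in\operatorname{Fix}(S)$, then (6) and (7) give $(1-k)\|S^nx-x\|^2\le\gamma_n\|p-q\|^2+c_n$. So $S^nx\to x$, and $Sx=x$.

*Step 1. A descent inequality.*

For $p\in\Omega$, put $h_n(p)=1+\|p\|^2+\|x_n-p\|^2$. The last term of (11) has norm at most $\sigma_n(1+\|V\|)(\|p\|+\|x_n-p\|)$. Hence (7), (11) and (12) give a constant $M$, independent of $n$ and $p$, such that
$$h_{n+1}(p)\le(1+M\mu_n)h_n(p)-\alpha\beta_n(1-\beta_n)\|x_n-\Phi_nx_n\|^2-\alpha(1-d)\epsilon\|z_n-S^nz_n\|^2.$$
Let $\pi_n=\prod_{j\ge n}(1+M\mu_j)$, so that $\pi_n\to1$. Then $\pi_nh_n(p)$ is nonincreasing. Therefore $\ell(p)=\lim\|x_n-p\|^2$ exists, and
$$\ell(p)\le\|x_n-p\|^2+(\pi_n-1)h_n(p).\tag{16}$$
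Moreover $x_n-\Phi_nx_n\to0$ and $z_n-S^nz_n\to0$. Consequently $z_n-x_n$, $x_{n+1}-x_n$ and $z_{n+1}-z_n$ tend to $0$.

*Step 2. Every weak cluster point $w$ of $\{x_n\}$ lies in $\Omega$.*

Choose a subsequence along which $x_n\rightharpoonup w$ and $t_n$ converges. Along it,
$$\|x_n-y\|^2=\|x_n-w\|^2+\|w-y\|^2+o(1),\qquad y\in H.\tag{17}$$
By (5), $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-p\|$, so $W_n$ converges pointwise. Since $R_nw$ converges along the subsequence, $\Phi_nw$ converges along it to some $y$. From $x_n-\Phi_nx_n\to0$ we get $\|x_n-y\|\le\|x_n-w\|+o(1)$. Thus $y=w$ by (17), and Lemma 5 gives $w\in F$.

By (15) and Step 1, $S^{n+1}z_n-z_n\to0$. Uniform continuity gives $S^{n+1}z_n-Sz_n\to0$. Hence $Sz_n-z_n\to0$, and so $S^mz_n-z_n\to0$ for each fixed $m$. Apply (6) with exponent $m$ to $z_n$ and $w$, and use (17) with $y=S^mw$. This gives
$$(1-k)\|S^mw-w\|^2\le\gamma_m\sup_n\|x_n-w\|^2+c_m.$$
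So $S^mw\to w$, and $Sw=w$.

*Step 3. Identification of the limit.*

By (17), $\ell(p)=\ell(w)+\|w-p\|^2$ on $\Omega$. Every weak cluster point is therefore the unique minimizer of $\ell$, and the bounded sequence $\{x_n\}$ converges weakly to $w$. For $p_n=P_\Omega x_n$ we have $\|x_n-p_n\|\le\|x_n-w\|$, so $h_n(p_n)$ is bounded. By (16),
$$\ell(w)+\|w-p_n\|^2=\ell(p_n)\le\|x_n-w\|^2+o(1)=\ell(w)+o(1).$$
Hence $p_n\to w$. ∎

We end by showing that the corrections are needed.

**Example 11.** Let $H=C=\mathbb R$, $N=1$, $\Theta=\Theta_1=\Theta_2=0$, $A_1=A_2=B_1=0$, $S=I$ and $V=2I$. Take $\bar\gamma=2$, $k=\gamma_n=c_n=0$, $\alpha_n=1$, $\beta_n=\delta_n=\lambda_n=\frac12$ and $x_0=x_1=1$. Set all step sizes and inverse strong monotonicity constants equal to $1$. Then $Gv_n=u_n$ and $y_n=z_n$.

Both cases below satisfy every printed hypothesis of [1, Theorem 23]. In particular, coercivity holds because, for $z=0$ and either choice of $K$, the left side of (3) is a quadratic in $u$ with negative leading coefficient.

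(a) *Condition (C1) cannot be dropped.* Take $K(x)=x^2$, $\varphi(x)=-2x$, $A=T_j=I$ and $\sigma_n=0$. Then (C2) holds, $J_rx=x+r$ is firmly nonexpansive, and $\Omega=\{2\}$. But $u_n=J_1(0)=1$, so $x_n=y_n=1$ and $C_n=\mathbb R$ for all $n$. The limit is not in $\Omega$. The same data refute [1, Theorem 28] as printed.

(b) *Condition (C2) cannot be dropped.* Take $K(x)=x^2/2$, $\varphi=0$, $A=0$, $T_j=-I$ and $\sigma_n=1/n$. Then (C1) holds, $J_r=I$ and $\Omega=\{0\}$. Here $W_1=0$, $y_1=\frac32$ and $\theta_1=1$, so $C_2=[\frac14,\infty)$. The iterates cannot converge to $0$.
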